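# A Short Proof of the Triangular Special Coordinate Basis for Unknown Input Observer Design

Claude

*Autonomous unpublished manuscript*

**Summary.** Tranninger, Niederwieser, Seeber and Horn showed that the special coordinate basis of a linear time-invariant system can be chosen such that the integrator chains of its infinite zero structure are coupled triangularly, up to an output injection. This paper gives a short proof of that theorem. Starting from the classical special coordinate basis, one explicit recursion produces the required change of coordinates. Its matrix is the identity plus a nilpotent matrix, so no rank argument and no auxiliary system of equations is needed. Combined with known differentiator results, the theorem yields observers for bounded unknown inputs. They converge asymptotically for strongly detectable systems and in fixed time for strongly observable systems.

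## 1 Introduction

Whether a state can be estimated without knowledge of the input depends on the zero structure of the system. Hautus [1] showed that a linear observer for this task exists exactly when the system is strongly detectable and satisfies an additional rank condition. If the rank condition fails, output derivatives are needed. They can be obtained in finite time with Levant's differentiator [2], and in fixed time with Moreno's extension of it [3].

The special coordinate basis (SCB) of Sannuti and Saberi [4, 5] exhibits the integrator chains to which such differentiators are applied. In general, however, each chain is driven by the states of all chains. The perturbation acting on a differentiator then contains estimation errors for which no bound is known in advance. Tranninger, Niederwieser, Seeber and Horn [6, Theorem 1] removed this obstacle. They showed that the SCB can be chosen such that, apart from measured signals, no chain is driven by itself or by a later chain. Their higher order sliding mode and fixed-time designs rest on this theorem.

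The proof in [6] specializes the observer normal form algorithm of Niederwieser, Tranninger, Seeber and Reichhartinger [7, Theorem 3.1 and Section 4.1], which is the closest earlier construction. The first two of its four steps are immediate for a system in the SCB. The third step determines the coupling coefficients from linear systems of equations, whose matrices consist of Toeplitz blocks of Markov parameters. The fourth step builds the transformation. One then has to establish that the equations are solvable, that the transformation is nonsingular, and that it gives the desired dynamic, input and output matrices. For this, [6] relies on the proof of [7, Theorem 3.1] and on [7, Lemma 4.1]. Linear matrix equations are also the tool in recent work of Cao, Zhou and Duan [8] on a related problem, namely finding the output injections that give an invertible system a regular relative degree.

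This paper proves the theorem of [6] in full generality by constructing the transformation first and reading off the couplings afterwards. The basis vectors of each chain are generated backwards from its input vector, an idea that is classical [9] and also underlies [7]. The simplification comes from the rule used in each step. At position $k$ of a chain, the feedback into chains of length at least $k$ is absorbed into the next basis vector, and the feedback into shorter chains is left as a coupling. A single induction then shows that the transformation is nonsingular and preserves the output matrix. The only external result used in this proof is the existence of the ordinary SCB, to which the theorem itself refers.

Section 2 states the problem and Section 3 recalls the results needed for the observers. Section 4, which can be read without Section 3, contains the theorem and its proof. Section 5 derives the convergence of the observers, Section 6 gives an example, and Section 7 concludes.

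**Notation:** The matrix $J_q$ is the $q\times q$ matrix with ones on the superdiagonal and zeros elsewhere. The column $B_q$ is the last unit vector of $\mathbb R^q$, and the row $C_q$ is the transposed first unit vector. Signed powers are written as $\lfloor z\rceil^a=|z|^a\operatorname{sign}z$. Discontinuous differential equations are interpreted in Filippov's sense [10].

## 2 Problem Statement

Consider the system
$$
\dot x=Ax+Bu,\qquad y=Cx+Du \tag{1}
$$
with state $x\in\mathbb R^n$, unknown input $u\in\mathbb R^m$ and output $y\in\mathbb R^p$. As in [6], redundant inputs and outputs are assumed to have been removed, so that $[B^\top\;D^\top]$ and $[C\;D]$ have full row rank.

The task is to find an SCB of (1) in which the integrator chains of the infinite zero structure form a cascade up to an output injection. No further assumption is needed for this. For the observers in Section 5, the input is additionally assumed to be measurable with values in a known bounded set.

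## 3 Preliminaries

### 3.1 Strong Detectability and Observability

System (1) is *strongly observable* if $y\equiv0$ implies $x\equiv0$, and *strongly detectable* if $y\equiv0$ implies $x(t)\to0$, in both cases for every input and initial state. By [1], it is strongly detectable if and only if it is left invertible and all its invariant zeros have negative real part. It is strongly observable if and only if it is left invertible and has no invariant zeros.

### 3.2 Finite- and Fixed-Time Differentiators

The error of a differentiator for a chain of length $q$ obeys
$$
\dot z_k=z_{k+1}-\kappa_k\Phi^q_k(z_1)\quad(1\le k<q),\qquad \dot z_q=w-\kappa_q\Phi^q_q(z_1), \tag{2}
$$
where $w$ is a measurable perturbation. Levant's injection terms are
$$
\Phi_k^q(z)=\lfloor z\rceil^{(q-k)/q}. \tag{3}
$$
Moreno's injection terms are
$$
\Phi^q_k=\phi_k\circ\dots\circ\phi_1,\qquad
\phi_k(z)=\mu\lfloor z\rceil^{r_{0,k+1}/r_{0,k}}+(1-\mu)\lfloor z\rceil^{r_{\infty,k+1}/r_{\infty,k}}, \tag{4}
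$$
with $r_{0,k}=1-(q-k)d_0$ and $r_{\infty,k}=1-(q-k)d_\infty$. The parameters are arbitrary subject to $0<\mu<1$, $-1\le d_0<0<d_\infty$ and $(q-1)d_\infty<1$.

**Proposition 1** ([2], [3, Theorem 1]). *Let $\Delta>0$. In each of the following cases there are gains $\kappa_1,\dots,\kappa_q>0$ with the stated property.*

1. *For (3), every solution of (2) with $|w|\le\Delta$ vanishes after a finite time.*
2. *For (4) with $d_0=-1$, all solutions with $|w|\le\Delta$ vanish after a common finite time.*
3. *For (4) with $d_0>-1$, all solutions with $w=0$ vanish after a common finite time.*

In the first two cases, a bounded $w$ cannot cause a finite escape time, even if it exceeds $\Delta$. For (3), this holds because the right-hand side grows at most linearly. For (4), it holds because (2) is input-to-state stable [3, Proposition 5].

## 4 The Special Coordinate Basis

The classical decomposition is recalled in

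**Proposition 2** (SCB, [4], [5, Theorem 5.4.1]). *There are nonsingular state, input and output transformations that bring (1) into the form*
$$
\begin{aligned}
\dot x_a&=A_ax_a+H_{ab}y_b+H_{ad}y_d+B_{0a}y_0,\\
\dot x_b&=A_bx_b+H_{bd}y_d+B_{0b}y_0,\\
\dot x_c&=A_cx_c+H_{cb}y_b+H_{cd}y_d+B_c(F_{ca}x_a+u_c)+B_{0c}y_0,\\
\dot x_d&=A_dx_d+B_d(F_{da}x_a+F_{db}x_b+F_{dc}x_c+u_d)+B_{0d}y_0,\\
y_0&=C_{0a}x_a+C_{0b}x_b+C_{0c}x_c+C_{0d}x_d+u_0,\\
y_b&=C_bx_b,\qquad y_d=C_dx_d.
\end{aligned}\tag{5}
$$
*Here $A_b=A_b^\star+H_{bb}C_b$, with $A_b^\star=\operatorname{diag}(J_{l_i})$ and $C_b=\operatorname{diag}(C_{l_i})$ for positive integers $l_1,\dots,l_{p_b}$. Moreover,*
$$
A_d=A_d^\star+B_dF_{dd}+H_{dd}C_d, \tag{6}
$$
*with $A_d^\star=\operatorname{diag}(J_{q_i})$, $B_d=\operatorname{diag}(B_{q_i})$ and $C_d=\operatorname{diag}(C_{q_i})$ for integers $q_1\ge\dots\ge q_{m_d}\ge1$.*

Proposition 2 imposes no structure on $F_{dd}$. To describe the desired structure, index the $k$-th state of the $j$-th chain of $x_d$ by $(j,k)$, where $1\le k\le q_j$, and call $k$ its *level*. Let $f_i^\top$ be the $i$-th row of $F_{dd}$, with entries $f_{i,(j,k)}$. The main result is

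**Theorem 1.** *The state transformation in Proposition 2 can be chosen such that*
$$
f_{i,(j,k)}=0\qquad\text{whenever } k\le q_i. \tag{7}
$$
*In particular, $f_{i,(j,k)}=0$ if $k=1$ or $j\ge i$. That is, $F_{dd}$ is strictly block lower triangular and the first column of each block is zero.*

The second assertion follows from (7), because $j\ge i$ implies $k\le q_j\le q_i$. It is exactly [6, Theorem 1], where the remaining entries are denoted by $\beta_{j,i,k-1}$. The additional zeros in (7) are also produced by the algorithm of [7], see equation (55) there.

Only the coordinates $x_d$ have to be changed. This is done in

**Lemma 1.** *For every matrix $A_d$ of the form (6), there is a nonsingular matrix $T$ such that*
$$
TB_d=B_d,\qquad C_dT=C_d,\qquad T^{-1}A_dT=A_d^\star+B_d\bar F+\bar HC_d \tag{8}
$$
*for some $\bar H$ and some $\bar F$ with the zero pattern (7).*

*Proof.* Let $\varepsilon_{j,k}$ be the unit vector with index $(j,k)$, so that $b_i=\varepsilon_{i,q_i}$ is the $i$-th column of $B_d$. Let $\mathcal V_k$ be the span of the unit vectors of level greater than $k$. Define the columns $t_{j,k}=T\varepsilon_{j,k}$ of $T$ by
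$$
t_{j,q_j}=b_j,\qquad
t_{j,k-1}=A_d^\star t_{j,k}+\sum_{i:\;q_i\ge k}\big(f_i^\top t_{j,k}\big)\,b_i\qquad(k=q_j,\dots,2). \tag{9}
$$
The initial values give $TB_d=B_d$. Downward induction on $k$ gives
$$
t_{j,k}\in\varepsilon_{j,k}+\mathcal V_k,
$$
since $A_d^\star$ maps $\varepsilon_{j,k}+\mathcal V_k$ into $\varepsilon_{j,k-1}+\mathcal V_{k-1}$ and every $b_i$ in the sum lies in $\mathcal V_{k-1}$. Thus $T-I$ strictly raises levels. It is therefore nilpotent, and its image lies in $\mathcal V_1=\ker C_d$. Hence $T$ is nonsingular and $C_dT=C_d$.

Collect the coefficients omitted from the sum in (9) in the matrix $\bar F$ with entries
$$
\bar f_{i,(j,k)}=\begin{cases}f_i^\top t_{j,k},& q_i<k,\\ 0,& q_i\ge k.\end{cases} \tag{10}
$$
It has the pattern (7). For $k\ge2$ one has $C_dt_{j,k}=0$, so (6), (9) and $TB_d=B_d$ yield
$$
A_dt_{j,k}=t_{j,k-1}+B_d\bar F\varepsilon_{j,k}=T\big(A_d^\star+B_d\bar F\big)\varepsilon_{j,k}.
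$$
Consequently, $T^{-1}A_dT-A_d^\star-B_d\bar F$ vanishes on $\ker C_d$, and so it equals $\bar HC_d$ for some $\bar H$. ∎

*Proof of Theorem 1.* Take any SCB (5) and substitute $x_d=T\bar x_d$ with $T$ from Lemma 1. By (8), the result is again of the form (5), (6). The matrices $F_{dd}$, $H_{dd}$, $B_{0d}$ and $C_{0d}$ become $\bar F$, $\bar H$, $T^{-1}B_{0d}$ and $C_{0d}T$, and the other coefficients are unchanged. ∎

### 4.1 Properties of the Transformation

The proof of Theorem 1 is complete. The following supplement, which is not needed for the observers, shows that the rule (9) is forced.

**Proposition 3.** *Given (6), the matrices $T$, $\bar F$ and $\bar H$ are uniquely determined by (8) and the zero pattern (7) of $\bar F$.*

*Proof.* Take any such matrices and put $t_{j,k}=T\varepsilon_{j,k}$. Then (8) gives $t_{j,q_j}=b_j$ and, for $k\ge2$,
$$
t_{j,k-1}=A_d^\star t_{j,k}+\sum_{i=1}^{m_d}\big(f_i^\top t_{j,k}-\bar f_{i,(j,k)}\big)b_i. \tag{11}
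$$
If $q_i\ge k$, then $\bar f_{i,(j,k)}=0$ by (7). If $q_i<k$, then $i\neq j$, and the coefficient of $b_i$ is the entry $(i,q_i)$ of $t_{j,k-1}$. Each further application of (11) moves this entry down by one level, so it equals the entry $(i,1)$ of $t_{j,k-q_i}$. That entry is zero, because $C_dT=C_d$ and $i\ne j$. Hence (9) and (10) hold. Finally, (8) determines $\bar H$, since $C_d$ has full row rank. ∎

In particular, a change of the coordinates $x_d$ that preserves $B_d$ and $C_d$ can achieve $F_{dd}=0$ if and only if all coefficients (10) vanish. This is always the case when the chains have equal length.

## 5 Observer Design

This section shows how Theorem 1 gives the convergence of the sliding mode and fixed-time observers of [6, Section 5]. The observers and the cascade argument are due to [6, 7].

In the SCB, the invariant zeros are the eigenvalues of $A_a$, and left invertibility is equivalent to the absence of $x_c$ and $u_c$ [5, Section 5.4]. For a strongly detectable system, subsystem (c) is therefore absent and $A_a$ is Hurwitz. For a strongly observable system, subsystem (a) is absent as well. The bound on $u$ provides known bounds $|u_{d,i}|\le\Delta_{d,i}$.

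In the coordinates of Theorem 1, consider the observer
$$
\begin{aligned}
\dot{\hat x}_a&=A_a\hat x_a+H_{ab}y_b+H_{ad}y_d+B_{0a}y_0,\\
\dot{\hat x}_b&=A_b^\star\hat x_b+H_{bb}y_b+H_{bd}y_d+B_{0b}y_0+\ell_b(y_b-C_b\hat x_b),\\
\dot{\hat x}_d&=A_d^\star\hat x_d+B_d(F_{da}\hat x_a+F_{db}\hat x_b+F_{dd}\hat x_d)+H_{dd}y_d+B_{0d}y_0+\ell_d(y_d-C_d\hat x_d),
\end{aligned}\tag{12}
$$
where the component $(i,k)$ of $\ell_d(\eta)$ is $\kappa_{i,k}\Phi_k^{q_i}(\eta_i)$. Its behavior is described in

**Theorem 2.** *Let (1) be strongly detectable and let $|u_{d,i}|\le\Delta_{d,i}$ for all $i$.*

1. *Let $\ell_b(\eta)=(L_b-H_{bb})\eta$ with $A_b-L_bC_b$ Hurwitz, and let $\ell_d$ use (3). Then there are gains $\kappa_{i,k}>0$ such that, for all initial conditions, $x_d-\hat x_d$ vanishes after a finite time and the full estimation error tends to zero.*
2. *Let (1) be strongly observable. Let $\ell_b(\eta)$ have the components $\nu_{i,k}\Phi_k^{l_i}(\eta_i)$, using (4) with $d_0>-1$, and let $\ell_d$ use (4) with $d_0=-1$. Then there are gains $\nu_{i,k},\kappa_{i,k}>0$ such that the full estimation error vanishes after a time that is independent of the initial conditions.*

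A matrix $L_b$ as in the first item exists because $(A_b,C_b)$ is observable.

*Proof.* For the $i$-th chain of subsystem (d), choose the gains from Proposition 1 with some $\Delta_i>\Delta_{d,i}$. In the second case, choose the $\nu_{i,k}$ from item 3 of that proposition.

Let $e_a$, $e_b$ and $e_d$ be the estimation errors. In the first case, $\dot e_a=A_ae_a$ and $\dot e_b=(A_b-L_bC_b)e_b$, so both tend to zero. In the second case, $e_a$ is absent and $e_b$ consists of decoupled copies of (2) with $w=0$, so it vanishes after a fixed time $\tau_0$.

The $i$-th chain of $e_d$ obeys (2) with the perturbation
$$
w_i=u_{d,i}+(F_{da}e_a+F_{db}e_b)_i+f_i^\top e_d .
$$
By Theorem 1, the last term involves only chains $j<i$. Assume inductively that the errors of these chains exist for all $t\ge0$ and eventually vanish. Then $w_i$ is bounded, so the error of chain $i$ exists for all $t\ge 0$. Moreover, $|w_i|\le\Delta_i$ from some time on. By Proposition 1, the error of chain $i$ eventually vanishes too, which completes the induction.

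In the second case, let $\tau_i$ be the time bound from Proposition 1 for chain $i$. The same induction gives $w_i=u_{d,i}$ after the time $\tau_0+\dots+\tau_{i-1}$. Hence all errors are zero after the time $\tau_0+\dots+\tau_{m_d}$. ∎

## 6 Example

Let $q_1=3$, $q_2=2$, $H_{dd}=0$ and
$$
F_{dd}=\left[\begin{array}{ccc|cc}0&1&1&0&1\\0&1&2&0&1\end{array}\right],
$$
so that each chain drives both itself and the other one.

For the first chain, (9) starts with $t_{1,3}=b_1$, for which $F_{dd}t_{1,3}=[1\;\;2]^\top$. Only the first chain has length at least 3. The coefficient 1 is therefore absorbed, giving $t_{1,2}=\varepsilon_{1,2}+b_1$, while the coefficient 2 remains as a coupling. At level 2, both coefficients of $F_{dd}t_{1,2}=[2\;\;3]^\top$ are absorbed, giving $t_{1,1}=\varepsilon_{1,1}+\varepsilon_{1,2}+2b_1+3b_2$. For the second chain, $t_{2,2}=b_2$ and $t_{2,1}=\varepsilon_{2,1}+b_1+b_2$. The matrices in (8) are
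$$
T=\begin{bmatrix}1&0&0&0&0\\1&1&0&0&0\\2&1&1&1&0\\0&0&0&1&0\\3&0&0&1&1\end{bmatrix},\qquad
\bar F=\left[\begin{array}{ccc|cc}0&0&0&0&0\\0&0&2&0&0\end{array}\right],\qquad
\bar H=\begin{bmatrix}1&0\\1&1\\0&0\\3&1\\2&2\end{bmatrix}.
$$
One coupling from the longer to the shorter chain is left. By Proposition 3, no change of the coordinates $x_d$ that preserves $B_d$ and $C_d$ can reduce $\bar F$ to zero.

## 7 Discussion and Outlook

The triangular SCB of [6] follows from the ordinary SCB by the recursion (9). Ordering the states by level makes the transformation unit triangular, and this one observation replaces the Toeplitz systems and the accompanying verifications taken from [7]. The existence of the ordinary SCB and, for the observers, the convergence of the differentiators are used as known results, as they are in [6].

The recursion involves no divisions. For fixed chain lengths, the entries of $T$ and $\bar F$ are therefore polynomials with integer coefficients in the entries of $F_{dd}$. This may be useful for systems that depend on parameters. The numerical conditioning of $T$ for long chains has not been examined here.
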